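# On the depth of top-down decision trees for multiclass classification without weak learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LOMtree objective was designed to keep multiclass decision trees shallow. Its known balance guarantees need a weak hypothesis assumption, which fails where the labels are noise. We ask how deep the tree becomes without that assumption, and whether entropy-based criteria would do as well. Consider $n$ examples and $k$ classes. With one feature, and independent labels whose distribution changes $r$ times, we prove that the LOMtree objective gives height $O(r+\log n)$, uniformly in $k$. With several features, many classes and a noisy tree-structured target, it gives height $O(\log n)$, while Shannon entropy gives $\Omega(n/k)$. For uniformly random labels we find the exact asymptotics: $\log_2 n$ for the LOMtree objective, about $n/(1.34k)$ for entropy, and about $n/(1.11k)$ for the modified Gini-entropy. With linear splits the ordinary Gini-entropy also has polynomial height.

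**Keywords:** multiclass classification, decision trees, tree depth, label noise, end-cut preference

## 1 Introduction

This paper concerns decision trees for problems with very many classes, where the purpose of a tree is fast prediction. Choromanska and Langford (2015) introduced a splitting objective $J$ that rewards balanced and pure splits. Choromanska, Choromanski and Bojarski (2016) proved that a split sending a fraction $\beta$ of the data to one side satisfies $J\le4\beta(1-\beta)$, so a large value of $J$ forces balance. They also showed that it forces a decrease of three criteria: entropy, Gini-entropy and a modified Gini-entropy. Both conclusions rely on $J$ being bounded away from zero, and in a large node with uninformative labels every split has $J$ close to zero. *Does maximizing $J$ still control the depth, and would the three criteria control it equally well?* We show, in several natural models, that $J$ gives logarithmic height on data where the criteria give polynomial height.

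Earlier analyses of $J$ and its multiway extension (Jernite et al., 2017) assume weak learners. So does the analysis of the entropy-based Recall Tree (Daumé et al., 2017), which limits depth by separate rules. For two classes $J$ is equivalent to the Kolmogorov–Smirnov criterion of Friedman (1977). With one feature its tree is then the recursion tree of the Douglas–Peucker (1973) algorithm, which has linear depth in the worst case (Hershberger and Snoeyink, 1992). Hocking (2024) treats best and worst cases for loss-based segmentation. The closest work is on the *end-cut preference* of squared-error splitting (Breiman et al., 1984; Ishwaran, 2015; Cattaneo et al., 2022; Xu et al., 2026), in which fluctuations push individual splits towards the boundary. With many classes we find a stronger effect, present already in the *mean* of the gain. It comes from the classical inflation of the likelihood-ratio statistic at small cell counts (Larntz, 1978; Koehler and Larntz, 1980). We know of no earlier work deriving tree heights from this effect, or proving logarithmic height for $J$ without weak learners.

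We study exact maximization on the training sample, rather than the online algorithm that approximates it. Section 2 develops the properties of $J$. Section 3 states and proves the main theorems. Section 4 evaluates the constants, and Section 5 concludes.

## 2 Objective function and its theoretical properties

### 2.1 Objective function

The sample consists of distinct points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_j\in\{1,\dots,k\}$, where $n,k\ge2$. Hypotheses are either *thresholds* on one coordinate or *halfspaces*. For thresholds we assume that no two points share a coordinate value.

We identify a node with the set $B$ of examples reaching it, and write $N(B)\in\mathbb Z^k$ for its vector of class counts. A split divides $B$ into nonempty parts $A,A'$. Throughout, $m=|B|$, $s=|A|$ and $\beta=s/m$. Both hypothesis classes offer splits of every size $1\le s<m$. The LOMtree objective is
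$$J=2\sum_{i:N_i(B)>0}\frac{N_i(B)}m\left|\beta-\frac{N_i(A)}{N_i(B)}\right|=\frac{2D}m,$$
where
$$D=\|N(A)-\beta N(B)\|=\|(1-\beta)N(A)-\beta N(A')\|\le2m\beta(1-\beta).\tag{1}$$
Norms without a subscript are $\ell_1$ norms. The last inequality is the balance bound quoted in the introduction.

The tree is grown by splitting every impure node with a maximizer of $J$. Its height is $H^J$. All results hold for every tie-breaking rule, and upper bounds carry over to trees stopped early.

For $L\ge\ln n$, we say that an estimate holds *at level $L$* if it fails with probability $O(e^{-L})$. Constants $c,C>0$ never depend on $n$, $k$ or $L$. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.2 Theoretical properties of the objective function

We begin with one feature. Let $x_1<\dots<x_n$, so that nodes are index intervals $(a,b]$, and put $F(t)=N((0,t])$. For an interval $I=(a,b]$, with $t$ ranging over the integers in $[a,b]$, define
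$$\delta(I)=\max_t\Big\|F(t)-F(a)-\tfrac{t-a}{b-a}\big(F(b)-F(a)\big)\Big\|,\qquad\omega(I)=\min_{\ell\text{ affine}}\max_t\|F(t)-\ell(t)\|.$$
Thus $\delta(I)$ is the largest value of $D$ in the node $I$. The function $\omega$ is monotone under inclusion and unchanged by reversing the sequence. Moreover $\omega\le\delta\le2\omega$ and $\omega\le n$. Every second difference $F(t-u)-2F(t)+F(t+u)$ within $[a,b]$ has norm at most $4\omega(I)$. In particular, $\omega(I)\ge1/2$ if $I$ is impure.

The first lemma says that two successive cuts from the same side remove a piece that fluctuates about as much as what remains.

**Lemma 1.** Suppose the node $(a,b]$ is cut at $t$, and a descendant $(t,b']$ with $b'-t\ge t-a$ is cut at $t'$. Then $\delta((t,b'])\le6\,\delta((a,t'])$.

Random sequences contain few such pieces. Call an interval $(u,v]$ *prominent* if it is impure and $\omega((u,v])\ge\omega((0,u])/12$.

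**Lemma 2.** Consider a sequence of at most $n$ independent labels whose distribution changes at most $r$ times. With probability at least $1-n^{-4}$, every family of disjoint prominent intervals has at most $C(r+\ln n)$ members. Here $C$ is an absolute constant.

With many classes we can also control individual splits. The natural scale of $D$ is $\sigma(s)=\min(s,\sqrt{ks})$.

**Lemma 3.** The following hold at level $L$ for fixed sets with independent labels.

(a) Suppose every example takes every label with probability at least $\rho/k$. Then a split with $s=\lfloor m/2\rfloor$ has $D\ge c\,\sigma(m)-C\sqrt{mL}$, where $c=c(\rho)$.

(b) If $A_1,A_2$ are disjoint sets of size $s$ whose labels all have the same distribution, then $\|N(A_1)-N(A_2)\|\le2\sigma(s)+C\sqrt{sL}$.

For uniform labels, noise alone favors the middle split, both in large nodes and in small ones.

**Lemma 4.** Fix $\alpha>0$ and $\varepsilon\in(0,1)$. Let the labels be independent and uniform, with $n^\alpha\le k\le n$ and $L\le\ln^3n$. There is $K\ge1/\varepsilon$ such that, for large $n$, a fixed split satisfies the following at level $L$:
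$$\Big|D/\sqrt{km}-\sqrt{2\beta(1-\beta)/\pi}\Big|\le\varepsilon\quad\text{if }m\ge Kk,$$
$$\big|D/m-2\beta(1-\beta)\big|\le\varepsilon\quad\text{if }KL/\ln k\le m\le k/K.$$

**Proof of Lemma 1.** Let $\bar F$ be $F$ minus its chord over $[a,b]$. Then $\bar F(a)=0$, and $\|\bar F(u)\|\le\|\bar F(t)\|=D$ on $[a,b]$. Put $\delta_0=\delta((a,t'])$ and $\theta=(t'-t)/(t'-a)$. By definition,
$$\|\bar F(t)-(1-\theta)\bar F(t')\|\le\delta_0.$$
Hence $\theta D\le\delta_0$, and $\|\bar F(t')-\bar F(t)\|\le\delta_0+\theta D\le2\delta_0$. Since $t'-a\le2(b'-t)$, we have $(t'-t)/(b'-t)\le2\theta$. The cut at $t'$ is optimal in its node, so
$$\delta((t,b'])=\Big\|\bar F(t')-\bar F(t)-\tfrac{t'-t}{b'-t}\big(\bar F(b')-\bar F(t)\big)\Big\|\le2\delta_0+4\theta D\le6\delta_0.\qquad\blacksquare$$

**Proof of Lemma 2.** First take an infinite i.i.d. sequence whose distribution $p$ is not a point mass. Fix $\theta\ge1/2$ and $q=10^6$. Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $v$ with $\omega((\tau_j,v])\ge\theta$. The gaps $\tau_{j+1}-\tau_j$ are i.i.d. and almost surely finite. We claim that
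$$P\big(\omega((0,\tau_{8q}])\ge24\theta\big)\ge1/8.\tag{2}$$

Let $\ell$ be an integer median of $\tau_1$, and let $W(t)=F(t)-tp$. Since $\omega((0,\ell])\le\max_{t\le\ell}\|W(t)\|$, Doob's maximal inequality gives $E\|W(\ell)\|\ge\theta/2$. Put
$$Z=N((0,q\ell])-N((q\ell,2q\ell]).$$
This is a sum of $q$ i.i.d. symmetric vectors $\xi_j$, each the difference between the counts of two blocks of length $\ell$. Jensen's inequality gives $E\|\xi_j\|\ge\theta/2$. By Khintchine's inequality in each coordinate, followed by Cauchy–Schwarz,
$$E\|Z\|\ge\frac1{\sqrt3}\sum_iE\Big(\sum_j\xi_{ji}^2\Big)^{1/2}\ge\frac1{\sqrt{3q}}\sum_jE\|\xi_j\|>200\theta.$$

The vector $Z$ is also a sum of $q\ell$ i.i.d. symmetric vectors of norm at most $2$. Let $Z^*$ be the largest norm of their partial sums. Suppose that $P(\|Z\|>96\theta)\le1/4$. Lévy's inequality gives $P(Z^*>96\theta)\le1/2$. Restarting the sum after each such exceedance gives $P(Z^*>j(96\theta+2))\le2^{-j}$. Hence $E\|Z\|\le2(96\theta+2)\le200\theta$, a contradiction.

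Up to sign, $Z$ is a second difference of $F$. Therefore $\omega((0,2q\ell])\ge24\theta$ with probability at least $1/4$. With probability at least $7/8$, at least $2q$ of the first $8q$ gaps have length at least $\ell$, and then $\tau_{8q}\ge2q\ell$. This proves (2).

Now divide the given sequence into rounds. A round starting after index $\tau$ uses
$$\theta=\max\{\omega((0,\tau])/12,\ 1/2\}$$
and lasts for $8q$ gaps, or until the sequence ends. A prominent interval inside the round has $\omega\ge\theta$. So at most $8q$ members of a disjoint family lie inside the round, and at most one straddles its end.

Call a round *successful* in either of two cases:

- it includes the last index of a maximal run of identically distributed labels;
- it ends at an index $\tau'$ with $\omega((0,\tau'])\ge24\theta=\max\{2\omega((0,\tau]),12\}$.

The first case occurs at most $r+1$ times and the second at most $\log_2n$ times. Couple the current run with an infinite i.i.d. continuation. By (2), each round is successful with conditional probability at least $1/8$ given the past. (If the current distribution is a point mass, the first case is certain.) A Chernoff bound now limits the number of rounds to $C(r+\ln n)$ with the required probability. ∎

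**Proof of Lemma 3.** Changing one label changes either norm by at most $2$. By McDiarmid's inequality it suffices to bound the expectations.

For (a), the $i$-th coordinate $Z_i$ of the vector in (1) is a sum of independent indicators, with coefficients of absolute value in $[1/3,1]$. Its variance $v$ is at least $\rho m/(18k)$, and its fourth central moment is at most $v+3v^2$. Hölder's inequality gives
$$E|Z_i|\ge\tfrac12E|Z_i-EZ_i|\ge\frac v{2\sqrt{1+3v}}\ge\tfrac14\min(v,\sqrt v).$$
Summing over $i$ proves (a). For (b), the expectation is at most $\min(2s,\sum_i\sqrt{2sp_i})\le2\sigma(s)$, where $p$ is the common distribution. ∎

**Proof of Lemma 4.** Each coordinate $Z_i$ is now a sum of independent centered terms $X_j$ with $|X_j|\le1$. Its variance is $v=m\beta(1-\beta)(k-1)/k^2$. The mean central limit theorem (Goldstein, 2010) bounds the Wasserstein distance from such a sum to $\mathcal N(0,v)$ by $\sum_jE|X_j|^3/v\le1$. Together with McDiarmid's inequality, this gives
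$$D=\sqrt{2(k-1)m\beta(1-\beta)/\pi}+O(k+\sqrt{mL}),$$
and the first estimate follows.

For the second, let $u$ be $m$ minus the number of distinct labels in $B$. Then
$$0\le2m\beta(1-\beta)-D=2\sum_i\min\{(1-\beta)N_i(A),\beta N_i(A')\}\le2u.$$
Each label repeats an earlier one with conditional probability at most $m/k$. If $K\ge16^{1/\varepsilon}$, it follows that
$$P(u\ge\varepsilon m/2)\le2^m(m/k)^{\varepsilon m/2}\le\exp\big(-\tfrac\varepsilon4m\ln(k/m)\big).$$
The function $m\ln(k/m)$ increases on the stated range. At the lower endpoint, which is below $\sqrt k$, it is at least $KL/2$. So the probability is at most $e^{-L}$. ∎

## 3 Main theoretical results

The three criteria of Choromanska et al. (2016) are, for a fixed $\mathcal C>2$,
$$G^{\mathrm e}(p)=\sum_ip_i\ln\frac1{p_i},\qquad G^{\mathrm g}(p)=\sum_ip_i(1-p_i),\qquad G^{\mathrm m}(p)=\sum_i\sqrt{p_i(\mathcal C-p_i)}.$$
The *gain* of a split under a criterion $G$ is
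$$\Delta=m\,G\Big(\frac{N(B)}m\Big)-s\,G\Big(\frac{N(A)}s\Big)-(m-s)\,G\Big(\frac{N(A')}{m-s}\Big).$$
Let $H^{\mathrm e},H^{\mathrm g},H^{\mathrm m}$ be the heights of the trees that maximize these gains in place of $J$.

Our first theorem places no condition on the number of classes or on their probabilities.

**Theorem 1.** Use thresholds with $d=1$. Let the labels be independent, with a distribution that changes at most $r$ times along the line. With probability at least $1-1/n$,
$$H^J\le C(r+\ln n)$$
for an absolute constant $C$. On the same event the bound holds for every subtree, with $r$ counting only the changes inside its root.

Both terms are needed. Fair binary labels require $\Omega(n)$ leaves. A sequence of $r+1$ equal pure blocks with alternating labels gives height $r$ under leftmost tie-breaking.

The subtree statement complements the weak hypothesis assumption. Suppose $J\ge2\gamma$ is known only at nodes containing more than $\ln n$ changes. Then (1) and Theorem 1 already give height $O(\gamma^{-1}\ln n)$.

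For several features we use the following model.

**Definition 1 (Noisy grid model).** The examples are i.i.d., with $x$ uniform on $[0,1]^d$. There are $r$ axis-parallel hyperplanes, called *walls*, such that $P(y=\cdot\mid x)$ is constant on each cell they form. Moreover $P(y=i\mid x)\ge\rho/k$ for all $i$ and $x$.

This includes any target computed by a threshold tree with $r$ internal nodes, when each label is replaced by a uniform one with probability $\rho$.

**Theorem 2.** Use thresholds in the noisy grid model, with $d$, $r$ and $\rho>0$ fixed. If $k/\ln^2n\to\infty$ and $k=o(n)$, then with high probability
$$H^J\le C\ln n\qquad\text{and}\qquad H^{\mathrm e}\ge c\,n/k.$$

**Theorem 3.** Use thresholds on any fixed points in a fixed dimension, with independent uniform labels. The following hold with high probability.

(a) If $n^\alpha\le k\le n$ for a fixed $\alpha>0$, then $H^J=(1+o(1))\log_2n$.

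(b) If $k/\ln n\to\infty$ and $k=o(\sqrt n)$, then
$$H^{\mathrm e}=(1+o(1))\frac n{\lambda_{\mathrm e}k},\qquad H^{\mathrm m}=(1+o(1))\frac n{\lambda_{\mathrm m}k},$$
where $\lambda_{\mathrm e},\lambda_{\mathrm m}$ are the absolute constants of Lemma 5. For the lower bounds, $k=o(\sqrt n)$ can be weakened to $k=o(n)$.

**Theorem 4.** Use halfspaces on any distinct unit vectors in a fixed dimension $d\ge2$, with independent uniform labels. If $n^\alpha\le k\le n^{1-\alpha}$ for a fixed $\alpha>0$, then with high probability
$$H^J\le C\ln n\qquad\text{and}\qquad\min(H^{\mathrm e},H^{\mathrm g},H^{\mathrm m})\ge n^{\alpha/11}.$$

In Theorem 3(b) the tree removes about $\lambda k$ examples at a time along a single path, where $\lambda$ is $\lambda_{\mathrm e}$ or $\lambda_{\mathrm m}$. The *average* depth of an example is therefore also of order $n/k$. If the heaviest leaf is always split first, as in the boosting analyses, the first $(1-o(1))n/(\lambda k)$ splits build a decision list.

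### 3.1 Properties of the entropy-based criteria

**The mean contribution of one class.** Define
$$\psi^{\mathrm e}(u,\lambda)=u\ln(u/\lambda)-u+\lambda,\qquad\psi^{\mathrm m}(u,\lambda)=2(\sqrt u-\sqrt\lambda)^2.$$
In either case let $g(\lambda)=E\psi(X,\lambda)$, where $X$ is Poisson with mean $\lambda$.

**Lemma 5.** Each of $g^{\mathrm e},g^{\mathrm m}$ is continuous, tends to $0$ at $0$ and to $1/2$ at infinity, and exceeds $1/2$ on $[1,\infty)$. Each has a unique maximizer, denoted $\lambda_{\mathrm e}$ and $\lambda_{\mathrm m}$ respectively.

**Proof.** The identity $E[X\varphi(X)]=\lambda E\varphi(X+1)$ gives
$$g^{\mathrm e}(\lambda)=\lambda E\ln\frac{X+1}\lambda,\qquad g^{\mathrm m}(\lambda)=4\lambda^{3/2}\big(\lambda^{-1/2}-E(X+1)^{-1/2}\big).$$
Insert the representations
$$\ln\frac z\lambda=\int_0^\infty\frac{e^{-\lambda t}-e^{-zt}}t\,dt,\qquad z^{-1/2}=\int_0^\infty\frac{e^{-zt}}{\sqrt{\pi t}}\,dt.$$
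Use $Ee^{-(X+1)t}=e^{-t}e^{-\lambda(1-e^{-t})}$, and substitute $u=1-e^{-t}$ in the terms involving $X$. For the logarithm, do this on $t\ge t_0$ and let $t_0\to0$; the mismatch of lower limits contributes $O(t_0)$. The result is
$$g(\lambda)=E\,w(U/\lambda),\qquad w(u)=\frac{1-f(u)^\theta}{\theta u}.$$
Here $\theta=1$ for $g^{\mathrm e}$ and $\theta=1/2$ for $g^{\mathrm m}$. The variable $U$ is Gamma with shape $2-\theta$ and scale $1$, and
$$f(u)=\frac u{-\ln(1-u)}=\int_0^1(1-u)^t\,dt\quad(0<u<1),\qquad f(u)=0\quad(u\ge1).$$

On $[0,1]$ the function $f$ is concave, with $f(0)=1$ and $f'(0)=-1/2$, and so $f^\theta$ is concave too. Hence $w$ increases from $1/2$ to $1/\theta$ on $(0,1]$ and then decreases to $0$. Dominated convergence gives continuity and both limits.

By Descartes' rule for Laplace transforms (Pólya and Szegő, 1976, Part V), the number of zeros of $\int_0^\infty e^{-\lambda u}\varphi(u)\,du$, counted with multiplicity, is at most the number of sign changes of $\varphi$. Thus $g-z$ has at most two zeros for every constant $z$, and $g-1/2$ has at most one. Now
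$$g^{\mathrm e}(1)\ge e^{-1}\big(\ln2+\tfrac12\ln3+\tfrac16\ln4\big)>0.54,\qquad g^{\mathrm m}(1)\ge4-4\sqrt{1-e^{-1}}>0.8,$$
the second by Cauchy–Schwarz. So the only zero of $g-1/2$ lies in $(0,1)$, and $g$ attains its maximum. Each maximizer is at least a double zero of $g-\max g$, so there is only one. ∎

**Concentration of the gains.** In the rest of this subsection the sets are fixed and $k\le n$. Put $\mu(A)=EN(A)$ and, for either choice of $\psi$,
$$R(A)=\sum_i\psi(N_i(A),\mu_i(A)),\qquad\Psi(A)=\sum_ig(\mu_i(A)).$$

**Lemma 6.** Let the labels be independent, with at most $r+1$ different distributions, each giving every class probability at least $\rho/k$. Let $S\ge0$ be the entropy gain of a split computed with $\mu$ in place of $N$. At level $L$, with $C=C(r,\rho)$,
$$|R(A)-\Psi(A)|\le C(\sqrt{kL}+L),\tag{3}$$
$$\big|\Delta^{\mathrm e}-\big(\Psi^{\mathrm e}(A)+\Psi^{\mathrm e}(A')-\Psi^{\mathrm e}(B)\big)-S\big|\le S/2+C(\sqrt{kL}+L\ln k).\tag{4}$$

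**Proof.** Replace the number of examples of each distribution by an independent Poisson variable with that mean. All these variables equal their means with probability at least $(e\sqrt n)^{-r-1}$. It therefore suffices to prove (3) in the Poisson model, at a constant multiple of the level.

In that model the counts are independent Poisson variables. The Chernoff bound gives $P(\psi^{\mathrm e}\ge z)\le2e^{-z}$ for every mean, and $0\le\psi^{\mathrm m}\le2\psi^{\mathrm e}$. Bernstein's inequality for subexponential variables proves (3).

For (4), write $p^A=\mu(A)/|A|$. Expanding the entropies gives
$$\Delta^{\mathrm e}=R^{\mathrm e}(A)+R^{\mathrm e}(A')-R^{\mathrm e}(B)+Y,\qquad Y=\sum_{V\in\{A,A'\}}\sum_iN_i(V)\ln\frac{p_i^V}{p_i^B}.\tag{5}$$
The variable $Y$ has mean $S$ and is a sum of $m$ independent terms bounded in absolute value by $b=\ln(k/\rho)$. For $t\le b$ we have $t^2\le(2+b)(e^{-t}-1+t)$. Applying this with $t=\ln(p_i^V/p_i^B)$ and summing with weights $\mu_i(V)$ gives $\operatorname{Var}Y\le(2+b)S$. By Bernstein's inequality,
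$$|Y-S|\le C\big(\sqrt{(2+b)SL}+bL\big)\le S/2+C'L\ln k.$$
Combining this with (3) and (5) proves (4). ∎

**Lemma 7.** Let the labels be independent and uniform, and let $L=o(k)$. At level $L$, each of $\Delta^{\mathrm e}/k$ and $4\Delta^{\mathrm m}/(k\sqrt{\mathcal Ck})$ equals
$$g(s/k)+g((m-s)/k)-g(m/k)+o(1)$$
for the corresponding $g$. The error is uniform in $s$ and $m$.

**Proof.** For entropy, use (3) and (5), where now $Y=0$.

For the modified Gini-entropy, put $\phi(p)=\sqrt{p(\mathcal C-p)}$ and $\hat p=N(A)/s$. Then $\Delta^{\mathrm m}=Q(A)+Q(A')-Q(B)$, where
$$Q(A)=s\sum_i\big[\phi(1/k)+\phi'(1/k)(\hat p_i-1/k)-\phi(\hat p_i)\big].$$
With $\sqrt p$ in place of $\phi$, this expression equals $\frac14\sqrt k\,R^{\mathrm m}(A)$. Also $\phi''(p)=\sqrt{\mathcal C}(1-p/\mathcal C)^{-3/2}(\sqrt p)''$. Taylor's formula with integral remainder therefore gives
$$Q(A)=\tfrac14\sqrt{\mathcal Ck}\;\zeta\,R^{\mathrm m}(A),\qquad1\le\zeta\le\big(1-\tfrac12\max_i\hat p_i\big)^{-3/2}\le3.$$
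If $s\le\sqrt{kL}$, then $R^{\mathrm m}(A)\le4s=o(k)$. Otherwise Hoeffding's inequality gives $\max_i\hat p_i\le1/k+C\sqrt{L/s}=o(1)$ at level $L$, while $R^{\mathrm m}(A)=O(k)$ by (3). In both cases $(\zeta-1)R^{\mathrm m}(A)=o(k)$. The same holds for $A'$ and $B$, and (3) completes the proof. ∎

**Lemma 8.** Let the labels be independent and uniform, with $k\ge L^4$ and $m\ge2L^4$. At level $L$, a split whose parts both have at least $L^4$ examples has $\Delta^{\mathrm g}=1+o(1)$. Also at level $L$, a split with $s=2$ has $\Delta^{\mathrm g}=2+o(1)$ if the two labels in $A$ agree.

**Proof.** We have $\Delta^{\mathrm g}=R^{\mathrm g}(A)+R^{\mathrm g}(A')-R^{\mathrm g}(B)$, where
$$R^{\mathrm g}(A)=\frac1s\sum_i(N_i(A)-\lambda)^2,\qquad\lambda=s/k.$$
Two equal labels give $R^{\mathrm g}=2-2/k$. It remains to show that $R^{\mathrm g}(A)=1+o(1)$ whenever $s\ge L^4$.

Pass to the Poisson model as before. Each square then has mean $\lambda$ and variance $\lambda+2\lambda^2$. It exceeds $b=C(\lambda L+L^2)$ with probability at most $e^{-10L}$. Truncation at $b$ does not increase the variances, and by Cauchy–Schwarz it changes the total mean by $o(1)$. Bernstein's inequality gives
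$$|R^{\mathrm g}(A)-1|\le C\big(\sqrt{L/s}+\sqrt{L/k}+L^2/k+L^3/s\big)=o(1).\qquad\blacksquare$$

### 3.2 Proof of the main theorems

**Proof of Theorem 1.** Apply Lemma 2 to every interval of the sample, read in both directions. The total failure probability is at most $2n^{-2}\le1/n$.

Take a downward path from a node with left endpoint $t_0$ that contains $r$ changes. Let $t_1<\dots<t_M$ be the cuts at which the path turns right. The node cut at $t_j$ has the form $B_j=(t_{j-1},b_j]$, with $b_j>t_M$.

Let $j\ge2$. If $|B_j|<t_{j-1}-t_{j-2}$, then $|B_j|<|B_{j-1}|/2$. This happens at most $\log_2n$ times. For every other $j$, Lemma 1 gives
$$\omega((t_{j-2},t_j])\ge\tfrac1{12}\delta(B_j)\ge\tfrac1{12}\omega((t_j,t_M]).$$
Since $\delta(B_j)>0$, the interval $(t_{j-2},t_j]$ is impure. It is therefore prominent in the sequence $(t_0,t_M]$ read backwards. These intervals are disjoint for indices $j$ of equal parity, so $M\le C(r+\ln n)$. Left turns are symmetric. ∎

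**Proof of Theorem 2.** With high probability, any two examples differ by more than $n^{-3}$ in every coordinate. Every node is then the set of examples in one of the $n^{O(1)}$ boxes with corners in $n^{-3}\mathbb Z^d\cap[0,1]^d$.

Fix such a box and an axis. Condition on which examples fall in the box and on their coordinates along that axis. Their labels are then independent, with all class probabilities at least $\rho/k$. Along the axis, the label distribution changes only at walls perpendicular to it. A union bound with $L=C\ln n$ lets us assume Lemmas 3 and 6 for all boxes, all axes and all sets of consecutive examples.

For a chosen split let $A$ be the smaller part, and order $B$ along the cut axis so that $A$ comes first. Call an initial segment *clean* if no wall perpendicular to this axis separates two of its points. The walls bound $2r$ halfspaces, which we call *sides*. If the first $u$ points are not clean, then some side meets $B$ in a nonempty initial segment of fewer than $u$ points.

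*The objective $J$.* Suppose $m\ge C_1L$ for a large constant $C_1$. Then $\sqrt{mL}$ is a small fraction of $\sigma(m)$, and by Lemma 3(a) the chosen split has $D\ge c\,\sigma(m)$.

Let $A_2$ be the $s$ points following $A$. Let $\bar F(u)$ be the count vector of the first $u$ points minus $(u/m)N(B)$. Optimality gives $\|\bar F(2s)\|\le\|\bar F(s)\|=D$, and hence
$$\|N(A)-N(A_2)\|=\|2\bar F(s)-\bar F(2s)\|\ge D.$$
If the first $2s$ points are clean, Lemma 3(b) bounds the left side by $C\sqrt{s/m}\,\sigma(m)$. It follows that $s\ge c'm$. If they are not clean, then $A$ contains at least half of the points of $B$ in some side that meets $B$.

So each step of a path either shrinks the node by a constant factor, or at least halves a nonzero count of points in one of the $2r$ sides. After $O(\ln n)$ steps fewer than $C_1L$ points remain, and these add at most $C_1L$ levels. Thus $H^J=O(\ln n)$.

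*Entropy: one split.* We claim that there is a constant $K$ with the following property. Every node with $m\ge2Kk$ is impure, and if its chosen split has $s\ge Kk$, then its first $\min(5s,m)$ points are not clean.

Write $g=g^{\mathrm e}$ and set $\varepsilon=\frac1{20}\min_{[1,4/\rho]}(g-\frac12)$, which is positive by Lemma 5. Choose $K\ge2/\rho$ so that $|g-\frac12|\le\varepsilon/4$ on $[\rho K,\infty)$. Let $\Delta(u)$ and $S(u)$ refer to the cut after $u$ points. The last term of (4) is $o(k)$, so for $Kk\le u\le m-Kk$,
$$(\tfrac12-\varepsilon)k+\tfrac12S(u)\le\Delta(u)\le(\tfrac12+\varepsilon)k+\tfrac32S(u).\tag{6}$$

Among the first $s_0=\lceil k/\rho\rceil$ points, every expected class count is at least $1$, and at least half of these counts are at most $4/\rho$. This set therefore has $\Psi^{\mathrm e}\ge(\frac12+10\varepsilon)k$, and (4) gives
$$\Delta(s_0)\ge(\tfrac12+9\varepsilon)k.\tag{7}$$
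In particular, the node is impure.

Suppose that $s\ge Kk$ and that the first $\min(5s,m)$ points are clean. If $5s\ge m$, then $S(s)=0$. Otherwise the expected counts on both sides of the cut are affine in $u\in[0,5s]$. The map $v\mapsto\sum_iv_i\ln(v_i/\|v\|)$ is convex, so $S$ is convex on this range, with $S(0)=0$. Hence $S(4s)\ge4S(s)$. Since $\Delta(4s)\le\Delta(s)$, inequality (6) gives $S(s)\le4\varepsilon k$.

In both cases $\Delta(s)\le(\frac12+7\varepsilon)k$. By (7) this contradicts the optimality of $s$, which proves the claim.

*Entropy: a long path.* Put $\eta=1/(48(r+1))$. Say that a wall *crosses* a node if it separates two of its points. Start at a node of size $m_0\ge Kk/\eta$. Move to the larger child as long as the current node has at least $m_0/2$ points and its smaller child has fewer than $\eta m_0$.

Suppose we stop at a node of size at least $m_0/2$. Both of its children have at least $\eta m_0$ points. By the claim, some wall parallel to the cut crosses this node, and that wall crosses at most one child. We obtain a descendant of size at least $\eta m_0$ that is crossed by fewer walls.

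Otherwise we have discarded more than $m_0/2$ points, in pieces smaller than $\eta m_0$. Charge each piece of size $s\ge Kk$ to a side that meets the current node in a nonempty initial segment of fewer than $5s<5\eta m_0$ points. Such a side exists by the claim.

A piece charged to a side either lies inside that side or removes all of its remaining points, and the latter happens at most once. So each side is charged at most $6\eta m_0$ points, and all sides together at most $m_0/4$. Pieces smaller than $Kk$ thus account for at least $m_0/4$ points. The path has at least $m_0/(4Kk)$ steps.

Start this procedure at the root, and restart it whenever the first outcome occurs. There are at most $r$ restarts, and the size condition holds throughout because $k=o(n)$. Therefore $H^{\mathrm e}\ge\eta^rn/(4Kk)$. ∎

**Proof of Theorem 3.** Thresholds can produce only $n^{O(1)}$ pairs consisting of a node and a split. With $L=C\ln n$, the applicable lemmas hold for all of them simultaneously with high probability.

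(a) Fix a small $\varepsilon$ and take $K$ from Lemma 4. Let $m\ge m_0:=KL/\ln k$, and compare the chosen split with a middle split. If $m\notin[k/K,Kk]$, Lemma 4 gives $|\beta-\frac12|=O(\sqrt\varepsilon)$. If $m\in[k/K,Kk]$, then Lemma 3(a) and (1) give $\min(\beta,1-\beta)\ge c/\sqrt K$, so a path has only $O_\varepsilon(1)$ nodes in this range. Hence every node of size at least $m_0$ has depth at most
$$(1+O(\sqrt\varepsilon))\log_2n+O_\varepsilon(1).\tag{8}$$
Since $m_0=O_\varepsilon(1)$, the upper bound follows. Every node of size at least $m_0$ has a split with $D>0$ and so is impure. There are thus at least $n/m_0$ leaves, which gives the lower bound.

(b) Let $\lambda$ be the maximizer of the relevant function $g$, and fix $\varepsilon\in(0,\lambda)$. For $m\ge Kk$ and $s\le m/2$, the difference $g((m-s)/k)-g(m/k)$ tends to zero uniformly as $K\to\infty$. By Lemmas 5 and 7, there is therefore a $K$ such that every node with $m\ge Kk$ is split, and its smaller child has size in $[(\lambda-\varepsilon)k,(\lambda+\varepsilon)k]$.

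Follow larger children from the root until fewer than $Kk$ points remain. The number of steps lies between $(n-Kk)/((\lambda+\varepsilon)k)$ and $n/((\lambda-\varepsilon)k)$. Each remaining subtree holds $O(k)$ points and so has height $O(k)$. This is $o(n/k)$ when $k=o(\sqrt n)$. Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Theorem 4.** By Sauer's lemma, halfspaces cut out at most $(n+1)^{d+1}$ subsets of the sample. If $L\ge Ct\ln n$, estimates at level $L$ therefore hold with high probability for all splits of all possible nodes of depth less than $t$.

For $J$, take $t=\lceil2\log_2n\rceil$ and $L=Ct\ln n$, and repeat the proof of (8) with a small fixed $\varepsilon$. Before depth $t$, every path reaches a node with fewer than $KL/\ln k=O(\ln n)$ points. Hence $H^J=O(\ln n)$.

For the other criteria take $t=\lceil n^{\alpha/11}\rceil$ and $L=n^{\alpha/10}$, and follow larger children from the root. For entropy and the modified Gini-entropy, each step removes $O(k)$ points, as in Theorem 3(b). Since $tk=o(n)$, the path lasts at least $t$ steps.

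For the Gini-entropy, pair each point $x$ with a nearest neighbor $x'$. The halfspace
$$\{z:\langle z,x+x'\rangle\ge1+\langle x,x'\rangle\}$$
contains $x$, $x'$ and no other sample point. Indeed, any other sample point $z$ has $\langle z,x\rangle\le\langle x',x\rangle$ and $\langle z,x'\rangle<1$.

Two points with the same nearest neighbor subtend an angle of at least $60^\circ$ at it. So each point belongs to boundedly many pairs, and we can select $cn$ disjoint pairs before seeing the labels. With high probability, at least $cn/(2k)\ge cn^\alpha/2$ of them have equal labels.

As long as the current node has at least $n/2$ points and contains one of these pairs, Lemma 8 shows that the node is split and that its smaller child has fewer than $L^4$ points. In $t$ steps we lose at most $tL^4\le n^{\alpha/2}$ points, so both conditions persist. Thus $H^{\mathrm g}\ge t$. ∎

## 4 Numerical values

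Summing the Poisson series that define $g$ gives the following values. They are not used in the proofs, and we report no simulations.

| $\lambda$ | 1.0 | 1.1 | 1.2 | 1.3 | 1.4 | $\infty$ |
|---|---|---|---|---|---|---|
| $g^{\mathrm e}$ | 0.573 | 0.577 | 0.579 | 0.580 | 0.580 | 0.5 |
| $g^{\mathrm m}$ | 0.907 | 0.910 | 0.909 | 0.903 | 0.896 | 0.5 |

The maximizers are $\lambda_{\mathrm e}\approx1.34$ and $\lambda_{\mathrm m}\approx1.11$. In a large node of pure noise, removing $1.34k$ examples gains about $0.58k$ nats, while a balanced split gains about $0.5k$. The difference is linear in $k$ and the fluctuations are $O(\sqrt{k\ln n})$, so the small piece wins at every step.

## 5 Conclusions

In the models studied here, the LOMtree objective keeps the tree shallow without any weak learner. The entropy-based criteria that it provably reduces do not share this property. With many classes, entropy and the modified Gini-entropy turn noise into a decision list of length proportional to $n/k$. Our results do not determine the height for the ordinary Gini-entropy with thresholds, or for $J$ with several features and few classes.

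## References

- L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.
- M. Cattaneo, J. Klusowski and P. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805, 2022.
- A. Choromanska, K. Choromanski and M. Bojarski. On the boosting ability of top-down decision tree learning algorithm for multiclass classification. arXiv:1605.05223, 2016.
- A. Choromanska and J. Langford. Logarithmic time online multiclass prediction. *NIPS*, 2015.
- H. Daumé III, N. Karampatziakis, J. Langford and P. Mineiro. Logarithmic time one-against-some. *ICML*, 2017.
- D. Douglas and T. Peucker. Algorithms for the reduction of the number of points required to represent a digitized line or its caricature. *The Canadian Cartographer* 10, 1973.
- J. Friedman. A recursive partitioning decision rule for nonparametric classification. *IEEE Transactions on Computers* 26, 1977.
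- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 2010.
- J. Hershberger and J. Snoeyink. Speeding up the Douglas–Peucker line-simplification algorithm. Technical Report TR-92-07, University of British Columbia, 1992.
- T. Hocking. Finite sample complexity analysis of binary segmentation. arXiv:2410.08654, 2024.
- H. Ishwaran. The effect of splitting on random forests. *Machine Learning* 99, 2015.
- Y. Jernite, A. Choromanska and D. Sontag. Simultaneous learning of trees and representations for extreme classification and density estimation. *ICML*, 2017.
- K. Koehler and K. Larntz. An empirical investigation of goodness-of-fit statistics for sparse multinomials. *JASA* 75, 1980.
- K. Larntz. Small-sample comparisons of exact levels for chi-squared goodness-of-fit statistics. *JASA* 73, 1978.
- G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.
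- Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
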